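# Consistent Query Answering on Instances of Bounded Width Reduces to Query Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hankala, Hannula, Mahmood and Meier showed that consistent query answering is fixed-parameter tractable in the treewidth of either of two incomparable graphs, provided that the graph can be built efficiently. We introduce the *link graph*, a common subgraph of the two. We show that a sufficient part of it can be found by evaluating the query and the constraints on sub-databases.

For unions of conjunctive queries with inequalities and safe denial constraints, this characterises the combined complexity. Take as parameter the treewidth of the link graph plus the size of the query and the constraints. For all classes of such constraints and queries, the latter including the ground atoms, counting the repairs that satisfy a query is fixed-parameter tractable exactly when evaluation is. For fixed parameters, a zero-error algorithm counts in expected time Õ(n^w), where w bounds the submodular width of the query and the constraints.

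For arbitrary monotonic queries and anti-monotonic constraints, 2^{O(k log k)} n log n evaluations suffice, given a bound k on the treewidth of the solution-conflict hypergraph. This dependence on k is optimal up to the constant in the exponent.

## 1 Introduction

A *repair* of a database that violates anti-monotonic constraints is a maximal consistent subset of it. *Consistent query answering* (CQA) asks whether a query holds in every repair [4], and #CQA asks in how many repairs it holds. Both problems are intractable for some fixed conjunctive queries under primary keys. For self-join-free queries the tractable cases are classified [18, 21], and some admit linear-time algorithms [13]. In combined complexity, Hannula [16] proves parameterised hardness even for queries with acyclic attack graphs.

Hankala, Hannula, Mahmood and Meier [15] instead restrict how the query, the constraints and the data interact. Their *solution-conflict hypergraph* has the minimal inconsistent sets and the minimal query solutions as its edges. Their *Gaifman graph* joins conflicting facts, and facts that are compatible with two connected query atoms. They prove that each of the resulting treewidths, tw_H and tw_G, leads to fixed-parameter tractability, and that neither bounds the other.

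That work leaves three questions.

1. The result for tw_H needs a fixed query, because the hypergraph is built by inspecting sets of facts as large as the query. An extension to all conjunctive queries is considered unlikely there. For which queries is it possible?
2. For the same reason, both results need denial constraints of bounded size. When can the constraints be part of the input?
3. Is there one tractable measure below both tw_H and tw_G?

Fast query evaluation does not obviously answer the first question. A query with self-joins may have very many matches and very few minimal solutions. Known algorithms for counting minimal solutions restrict the self-joins as well as the width of the query [7, Theorem 2.1].

**Our Contributions.** We answer all three questions. The *link width* lw of an instance is at most min(tw_H, tw_G), and it can be 1 when both are large. Let s be the total size of the query and the constraints, and let n be the number of facts.

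- For safe denial constraints (DCs) and Boolean unions of conjunctive queries with inequalities (BUCQ^≠), #CQA reduces deterministically to f(s + lw) · n log n evaluations on sub-databases (Theorem 5.5). This gives the characterisation in Theorem 5.6.
- For the same languages, #CQA can be solved in expected time f(s + lw) · n^w (log n)^{f(s)}, where w bounds the submodular width (Theorem 5.9). This is the exponent of the submodular-width algorithm for evaluation alone. For a fixed acyclic query, fixed functional dependencies (FDs) and bounded link width, the time is quasi-linear, whatever the self-joins and inequalities.
- For arbitrary monotonic queries and anti-monotonic constraints, 2^{O(k log k)} n log n evaluations suffice when a bound k ≥ tw_H is given (Theorem 4.3). The logarithm in the exponent cannot be removed (Theorem 4.5), although it is not needed for CQA under FDs.

| Problem | Constraints 𝒞, queries 𝒬 | Parameter | FPT exactly when | Result |
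|---|---|---|---|---|
| CQA | FDs, monotonic | tw_H | Eval(𝒬) is in P | 3.1 |
| #CQA | FDs, self-join-free BCQ | tw_H | Eval(𝒬) is in P | 4.4 |
| CQA, #CQA | DCs, BUCQ^≠ | s + lw or s + tw_H | Eval(𝒞), Eval(𝒬) are FPT | 5.6 |
| CQA, #CQA | DCs, BUCQ^≠ | s + tw_G | Eval(𝒞) is FPT | 5.6 |

*Table 1. Combined complexity, for algorithms that must be correct without a promised bound on the width. In the last two rows, 𝒬 contains all ground atoms.*

Our algorithms treat the graph as hidden and learn it. Learning hypergraphs from membership tests has been studied for nearly uniform and low-degree hypergraphs [3, 6]. Ours need be neither, and in Section 5 they can be too large to list. We borrow three ideas: lazy generation of edges, as in implicit hitting set algorithms [22]; the independence covering lemma of Lokshtanov et al. [19]; and iterated sampling in the manner of Clarkson [10]. The step that reaches link width is to apply the covering lemma to partial homomorphisms (Lemma 5.4).

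## 2 Preliminaries

### 2.1 Databases and queries

An instance is a triple I = (db, Σ, q), where db is a set of n ≥ 2 facts. The Boolean query q is *monotonic*: it remains true when facts are added. The constraints Σ are *anti-monotonic*: they remain true when facts are removed. The empty database is assumed consistent. An *evaluation* is a test of T ⊨ q or T ⊨ Σ for some T ⊆ db.

A BCQ is an existentially quantified, nonempty conjunction of relational atoms. A BCQ^≠ may also contain inequalities, and each of its variables must occur in a relational atom. A BUCQ^≠ is a finite union of these. A *(safe) DC* is the negation of a BCQ^≠, with equalities removed by substitution. Thus, for a set Σ of DCs, the sentence ¬Σ expressing inconsistency is a BUCQ^≠. An FD is a finite set of DCs with two relational atoms each.

We write CQA(𝒞, 𝒬) and #CQA(𝒞, 𝒬) for the problems restricted to finite Σ ⊆ 𝒞 and q ∈ 𝒬. The problem Eval(𝒳) asks whether a given database satisfies a given sentence of 𝒳. Its parameter is the size of the sentence, measured in symbols.

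### 2.2 Parameterised complexity

A problem is *fixed-parameter tractable* (FPT) in κ if an algorithm solves every instance I in time f(κ(I)) · |I|^{O(1)}. The letter f denotes a computable nondecreasing function, which may differ between statements. The algorithm receives no bound on κ(I) unless we say so.

ETH states that, for some ε > 0, 3-SAT on N variables cannot be solved in time O(2^{εN}). Randomised ETH states the same for bounded-error algorithms.

We use *splitters* [11, Chapter 5]. For a set V of size N and an integer t, one can compute t^{O(1)} log N colourings V → [t²] such that every set of at most t elements is coloured injectively by one of them. This takes time t^{O(1)} N log N.

### 2.3 Hypergraphs and treewidth

Two nodes of a hypergraph are *neighbours* if they lie in a common edge. Treewidth refers to the graph of this relation. The *degeneracy* is the least d such that, in some order, every node has at most d earlier neighbours. It is at most the treewidth, and such an order can be found in time linear in the size of the graph.

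An edge is determined by its last node and a set of earlier neighbours of that node. Hence N nodes carry at most 2^d N nonempty edges, of which at most (d+1)^{r−1} N have size at most r. A set is *independent* if it contains no edge.

We recall the two representations of [15]. The *conflict edges* of I are the minimal inconsistent subsets of db. The *solution edges* are the minimal subsets satisfying q. Together they form the hypergraph H_I, of treewidth tw_H.

Two relational atoms of a BCQ^≠ are *linked* if they are the same atom, share a variable, or contain the two variables of an inequality. For DCs and a BUCQ^≠, the Gaifman graph, of treewidth tw_G, joins two facts in either of the following cases:

- They lie in an inconsistent set with at most as many facts as some constraint has relational atoms.
- An assignment satisfying the inequalities of a disjunct of q maps two linked atoms of that disjunct to them.

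CQA(FD, BUCQ^≠) is FPT in s + tw_G [15, Section 5]. We also use two counting results.

**Proposition 2.1** ([15, Section 4]). *Suppose that the conflict edges and a family F of subsets of db are given, and together have treewidth k. In time 2^{O(k)} n^{O(1)} one can count the repairs containing no member of F, and find one if one exists.*

*Proof.* We give a short derivation of this formulation. Sum (−1)^{|U|} over all disjoint T, U ⊆ db such that T contains no conflict edge and no member of F, and no conflict edge e has e∖T = {u} with u ∈ U.

For fixed T, the set U ranges over the subsets of the facts that can be added to T individually without causing inconsistency. Thus T contributes 1 if it is a repair, and 0 otherwise. The sum has one three-valued variable per fact, and one factor per fact and per edge. Variable elimination along a tree decomposition of width O(k) [17] computes it. Fixing the membership of the facts in T one at a time produces a repair. ∎

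**Proposition 2.2** ([5]). *Given a structure with n elements and treewidth k, and a monadic second-order formula θ(T) over its vocabulary, the sets satisfying θ can be counted in time f(|θ| + k) · n (log n)^{O(1)}.*

The cited result counts arithmetic operations. The stated bound follows by using a binary decomposition of width O(k) and logarithmic depth [8, 17], together with fast integer multiplication.

## 3 Warm-up: Deciding under Functional Dependencies

For the decision problem, the solution edges can be generated on demand.

**Proposition 3.1.** *For FDs and a monotonic query, CQA can be decided in time 2^{O(tw_H)} |I|^{O(1)}, counting an evaluation as one step. For every class 𝒬 of monotonic queries, CQA(FD, 𝒬) is FPT in tw_H if and only if Eval(𝒬) is in P.*

*Proof.* Compute the conflict edges by testing pairs, and start with F = ∅. Use Proposition 2.1 to look for a repair containing no member of F. If there is none, answer yes. If the repair found falsifies q, answer no. Otherwise, shrink it greedily to a solution edge, add this edge to F, and repeat. Every iteration adds a new edge of H_I, so there are O(2^{tw_H} n) iterations.

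For the converse, run the assumed algorithm on (db, ∅, q). If db falsifies q, the hypergraph has no edges, so the algorithm answers no within its time bound for width zero. If it answers yes or exceeds that bound, then db ⊨ q. ∎

We call the last argument *running with a clock*. The algorithm above does not extend to counting. It stops at one falsifying repair, while an undiscovered solution edge may lie in another.

## 4 Solution-Conflict Hypergraphs

To count, we must find all solution edges. Listing the matches of the query is too slow, even if the query is acyclic.

**Example 4.1.** Let q assert that there is a directed E-walk of length ℓ ≥ 3, and let db = {E(0,i), E(i,0) : i ∈ [m]}. There are at least m^{ℓ/2} matches. Every match traverses a cycle of length two, so the solution edges are the m pairs {E(0,i), E(i,0)}. For Σ = ∅ we have tw_H = 1. ◀

We instead test a few large sets that avoid all known edges, chosen so that every unknown edge lies in one of them. The next lemma adapts the covering lemma of [19] to hypergraphs.

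**Lemma 4.2.** *Let K be a hypergraph with N ≥ 2 nodes, no empty edge and degeneracy d, and let r ≥ 1. One can compute a family of (2r(d+1))^{O(r)} log N independent sets such that every independent set of size at most r is contained in a member. The time is this bound multiplied by a factor quasi-linear in the size of K.*

*Proof.* Fix a degeneracy order, put t = r(d+1), and take a splitter for t. For each colouring and each set of at most r colours, let R be the set of nodes with these colours. Delete from R, simultaneously, the last node of every edge contained in R. The remainder is independent, and we put it in the family.

Let S be independent with |S| ≤ r, and let S⁺ consist of S and the earlier neighbours of its nodes. Some colouring is injective on S⁺. Selecting the colours of S gives a set R with R ∩ S⁺ = S. If a node of S were last in an edge e ⊆ R, then e ⊆ R ∩ S⁺ = S, contrary to independence. Hence no node of S is deleted. ∎

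**Theorem 4.3.** *Let q be monotonic and Σ anti-monotonic, and let k = tw_H. Given a bound r ≥ 1 on the size of the edges of H_I, a deterministic algorithm solves #CQA with (2r(k+1))^{O(r)} n log n evaluations and additional time (2r(k+1))^{O(r)} 2^{O(k)} |I|^{O(1)}.*

*In particular, given any bound k ≥ max(tw_H, 2), it uses 2^{O(k log k)} n log n evaluations and additional time 2^{O(k log k)} |I|^{O(1)}.*

*Proof.* Let φ be q or ¬Σ. We compute the minimal sets satisfying φ. If ∅ ⊨ φ, we are done. Otherwise, start with F = ∅ and repeat the following.

1. Apply Lemma 4.2 to (db, F), and evaluate φ on every member of the family.
2. If no member satisfies φ, return F.
3. Otherwise, find a minimal satisfying subset of one such member, and add it to F.

For step 3, start with S = ∅ and a list L of the facts in the member. By binary search, find the shortest prefix of L whose union with S satisfies φ. If it is empty, return S. Otherwise, move its last fact to S, replace L by the rest of the prefix, and repeat. Every moved fact is indispensable in the final set, by monotonicity. The result is therefore minimal, and O(r log n) evaluations are used.

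The new edge is not in F, because the member was independent. As F is always a subhypergraph of H_I, its degeneracy is at most k, and at most (k+1)^{r−1} n edges are added.

Suppose that a minimal satisfying set e is missing at termination. By minimality, e contains no member of F. It therefore lies in a member of the family, which then satisfies φ. This contradicts step 2.

We have thus computed H_I. By Proposition 2.1, we can count all repairs and subtract those containing no solution edge. For the second statement take r = k+1, which is valid because every edge lies in a bag of any tree decomposition. ∎

**Corollary 4.4.** *For a class 𝒬 of self-join-free BCQs, #CQA(FD, 𝒬) is FPT in tw_H if and only if Eval(𝒬) is in P.*

*Proof.* If db falsifies q, output 0. Otherwise, a solution edge exists, and every solution edge has exactly one fact per atom of q. The number a of atoms is then at most tw_H + 1. Apply Theorem 4.3 with r = max(a, 2). The converse follows by running with a clock. ∎

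Theorem 4.3 differs from Proposition 3.1 in two ways: it needs a bound as input, and its exponent has an extra logarithm. Both differences are necessary. The proof is in Appendix A.

**Theorem 4.5.** *The following hold when Σ is a single primary key.*

1. *Let k ≥ 1. A deterministic algorithm that accesses q only through evaluations, and solves #CQA whenever tw_H ≤ k, needs (k+1)^{k+1} evaluations on some instance with (k+1)² facts.*
2. *Under randomised ETH, #CQA cannot be solved in time 2^{o(k log k)} |I|^{O(1)} when a bound k ≥ tw_H is given and q is a monotone circuit over the facts.*
3. *Unless P = NP, #CQA for unions of acyclic BCQs is not FPT in tw_H alone when no bound is given.*

## 5 Link Graphs

From now on, Σ is a set of DCs and q is a BUCQ^≠. We treat them alike, and let φ stand for q or ¬Σ. Let r ≤ s be the largest number of relational atoms in a disjunct of φ.

Let γ be a disjunct with relational atoms α₁, …, α_m. A *match* of γ is an assignment h that satisfies its inequalities and maps its atoms into db. Its *support* is {h(α₁), …, h(α_m)}. The match is *minimal* if its support is a minimal set satisfying φ. Its *links* are the tuples

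$$L_{\gamma,i,j}\big(h(\alpha_i),h(\alpha_j)\big)\qquad\text{for all linked }\alpha_i,\alpha_j,$$

where each L_{γ,i,j} is a new binary relation name.

**Definition 5.1 (Link graph).** The structure 𝒜_φ has domain db and consists of the links of all minimal matches of φ. The *link graph* of I joins two distinct facts if they occur together in a link of 𝒜_q or 𝒜_{¬Σ}. Its treewidth is the *link width* lw.

**Proposition 5.2.** *Every instance has lw ≤ min(tw_H, tw_G). For a fixed acyclic BCQ and every m ≥ 1, there is an instance with lw = 1, tw_H ≥ m and tw_G ≥ m.*

*Proof.* The two facts of a link lie in a common edge of H_I. A link of ¬Σ falls under the first case in the definition of the Gaifman graph, and a link of q under the second. This proves the inequality.

For the separation, take Σ = ∅, q = ∃xyzu (R(x,y) ∧ S(y,z) ∧ T(z,u)), and

$$\mathrm{db}=\{R(i,a),\ S(a,b),\ T(b,i),\ R(i,c),\ S(c,i) : i\in[m]\}.$$

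The solution edges are the sets {R(i,a), S(a,b), T(b,j)}, so the neighbour graph of H_I contains K_{m,m}. The facts R(i,c) and S(c,j) form a K_{m,m} in the Gaifman graph. The link graph is a star centred at S(a,b), together with isolated nodes. ∎

### 5.1 Finding the Links

As in the encoding of [15], matches can be reassembled from links. Put

$$\psi_\varphi=\bigvee_\gamma\ \exists x_1\dots x_m\bigwedge_{\alpha_i,\alpha_j\text{ linked}}L_{\gamma,i,j}(x_i,x_j).$$

Let ℱ be a set of links of 𝒜_φ, regarded as a structure on db, and let ℱ[T] be the substructure induced by T. We call T *ℱ-free* if ℱ[T] falsifies ψ_φ. Subsets of ℱ-free sets are ℱ-free. We say that ℱ *describes* φ if the ℱ-free sets are exactly the subsets of db that falsify φ.

**Lemma 5.3.** *Every set that is not ℱ-free satisfies φ. Consequently, ℱ describes φ if no ℱ-free set of size at most r satisfies φ.*

*Proof.* Let g₁, …, g_m ∈ T witness the disjunct of ψ_φ for γ. The link L_{γ,i,i}(g_i, g_i) shows that a unique assignment h_i of the variables of α_i maps α_i to g_i.

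If α_i and α_j are linked, then h_i and h_j are restrictions of a single match. They agree on shared variables, and satisfy all inequalities among their variables and the constants. Every shared variable and every inequality is covered by a linked pair. The union of the h_i is therefore a match with support in T.

The second statement holds because every set satisfying φ has a satisfying subset of size at most r. ∎

The sets that are not ℱ-free can form a dense hypergraph, as in Proposition 5.2. So Lemma 4.2 does not apply to them directly. However, ψ_φ is preserved under homomorphisms. Freeness can thus be certified by a homomorphism to a small structure, and being a homomorphism is a condition on single links.

**Lemma 5.4.** *Suppose that the graph of ℱ has degeneracy d. In time f(s+d) · n (log n)^{O(1)}, one can compute f(s+d) log n sets that are ℱ-free, such that every ℱ-free set of size at most r is contained in one of them.*

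*Proof.* Enumerate the structures P with domain [r], over the link vocabulary, that falsify ψ_φ. For each P, form a hypergraph K_P on db × [r] with the following edges:

- {(u,a), (u,b)} for all u ∈ db and a ≠ b;
- {(u,a), (v,b)} whenever L(u,v) ∈ ℱ and L(a,b) ∉ P for some relation name L.

An edge of the second kind may be a singleton. The independent sets of K_P are exactly the homomorphisms from induced substructures of ℱ to P, viewed as sets of pairs. Since P falsifies ψ_φ, the domain of each is ℱ-free.

Ordering the pairs by their first component shows that K_P has degeneracy less than r(d+1). Apply Lemma 4.2 to each K_P, and output the domains of the resulting independent sets.

Now let S be ℱ-free with |S| ≤ r. Take for P a copy of ℱ[S], padded with elements that occur in no tuple. Every variable of ψ_φ occurs in an atom, so P falsifies ψ_φ. The embedding of ℱ[S] into P is an independent set of K_P of size at most r. It is contained in a member of the family for K_P, whose domain then contains S. ∎

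**Theorem 5.5.** *For DCs and BUCQ^≠ queries, a deterministic algorithm solves #CQA with f(s + lw) · n log n evaluations and additional time f(s + lw) · |I|^{O(1)}. It needs no bound on lw.*

*Proof.* For each φ ∈ {q, ¬Σ}, start with ℱ = ∅ and repeat the following.

1. Compute the family of Lemma 5.4, and evaluate φ on its members.
2. If no member satisfies φ, return ℱ.
3. Otherwise, find a minimal satisfying subset e of one such member, as in Theorem 4.3. Find a match with support e by exhaustive search, and add its links to ℱ.

The set e is ℱ-free before step 3 and is not ℱ-free afterwards. So each iteration adds a new link. All links added belong to 𝒜_φ. Hence the degeneracy of ℱ never exceeds lw, and there are at most s²(2·lw + 1)n links to add. Each iteration uses f(s + lw) log n evaluations.

At termination, Lemma 5.4 and monotonicity show that no ℱ-free set of size at most r satisfies φ. By Lemma 5.3, ℱ describes φ.

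Combine the two descriptions into one structure, using disjoint relation names. Its treewidth is at most lw. Write ψ^T for ψ with its quantifiers restricted to T. The repairs satisfying q are exactly the sets T for which

$$\neg\psi_{\neg\Sigma}^{T}\ \wedge\ \forall x\,\big(x\notin T\to\psi_{\neg\Sigma}^{T\cup\{x\}}\big)\ \wedge\ \psi_q^{T}$$

holds. The size of this formula is bounded in terms of s, so Proposition 2.2 counts them. ∎

### 5.2 The Tractable Classes

**Theorem 5.6.** *Let 𝒞 be a class of DCs, and let 𝒬 be a class of BUCQ^≠ queries that contains all ground atoms. For κ ∈ {lw, tw_H}, the following are equivalent:*

1. *Eval(𝒞) and Eval(𝒬) are FPT.*
2. *#CQA(𝒞, 𝒬) is FPT in s + κ.*
3. *CQA(𝒞, 𝒬) is FPT in s + κ.*

*For κ = tw_G, the equivalence holds with the condition on Eval(𝒬) omitted.*

*Proof.* (1) ⇒ (2). Apply Theorem 5.5 and Proposition 5.2. For κ = tw_G, evaluate q on T ⊆ db by running the algorithm of [15] on (T, ∅, q). The Gaifman graph of this instance is a subgraph of that of I.

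(2) ⇒ (3). Let g be a fact over a fresh unary relation. The number of repairs of db is the answer to #CQA on (db ∪ {g}, Σ, g), an instance of width at most κ(I) + 1. Compare this number with the answer on I.

(3) ⇒ (1). Let κ ∈ {lw, tw_H} and q ∈ 𝒬. If db falsifies q, then (db, ∅, q) has width zero. So running with a clock evaluates q.

Now let κ be any of the three measures, and let σ ∈ 𝒞. Discard the facts whose relation does not occur in σ. For each remaining fact g, run the algorithm on (db, {σ}, g) with the clock for width zero. If db ⊨ σ, these instances have width zero, and every run answers yes in time. Otherwise, some fact is missing from some repair, and its run answers no or exceeds the clock. ∎

For 𝒬 = BUCQ^≠, the case κ = tw_G answers the question on non-fixed denial constraints in [15, Section 5.2]. For conjunctive queries, the classifications of evaluation make the condition explicit. Recall that the *core* of a BCQ is a smallest equivalent BCQ.

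**Corollary 5.7.** *Let 𝒬 be a recursively enumerable class of BCQs, and let κ ∈ {lw, tw_H}. Under ETH, #CQA(FD, 𝒬) is FPT in s + κ if and only if the cores of the queries in 𝒬 have bounded submodular width. If 𝒬 has bounded arity, the same holds with treewidth in place of submodular width, assuming only FPT ≠ W[1].*

*Proof.* FDs can be checked in polynomial time. By Theorem 5.5 and the clock argument for queries, neither of which uses ground atoms, the problem is FPT exactly when Eval(𝒬) is. Under the respective assumptions, the stated conditions characterise the latter: see [9, 20] for submodular width and [12, 14] for treewidth. ∎

### 5.3 The Dependence on the Database

Theorem 5.5 calls the evaluation algorithm about n times. We now reduce this overhead to a polylogarithmic factor, relative to the submodular-width algorithm.

Let w ≥ 1 bound the submodular width [20] of every disjunct of q and ¬Σ, ignoring the inequalities. Acyclic queries and FDs allow w = 1. We work on a RAM and assume that db uses only relations occurring in q or Σ. The notation Õ hides a factor f(s + lw) · (log n)^{f(s)}. The following consequence of known evaluation algorithms is proved in Appendix B.

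**Lemma 5.8.** *Given D ⊆ db, one can construct in time Õ(n^w) an implicit list of the matches of φ in D. Each match occurs at least once and at most λ times, for a known λ = Õ(1). The length of the list is computed, and a uniformly random entry can be drawn in expected time Õ(1).*

**Theorem 5.9.** *For DCs and BUCQ^≠ queries, a randomised algorithm solves #CQA in expected time f(s + lw) · n^w (log n)^{f(s)}. Its answer is always correct, and it needs no bound on lw.*

*Proof.* By the last part of the proof of Theorem 5.5, it suffices to compute a description ℱ of each φ ∈ {q, ¬Σ} in expected time Õ(n^w). We start with ℱ = ∅ and work in rounds. Call a match *open* if its support is ℱ-free. A match that ceases to be open never becomes open again.

*One round.* Compute the family of Lemma 5.4 and apply Lemma 5.8 to each member. The entries of the concatenated list are exactly the open matches. Each occurs at most Λ times, for a known Λ = Õ(1). If the list is empty, then ℱ describes φ by Lemma 5.3, and we stop.

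Otherwise, draw ΛM entries independently and uniformly, where M is the current guess for the number of links in 𝒜_φ. For each match ω drawn, use a fixed rule to choose a minimal match μ(ω) whose support lies in that of ω. This takes time f(s), since it involves only the at most r facts of the support. Add the links of μ(ω) to ℱ. A round costs Õ(n^w + M).

*Progress.* Suppose that M is at least the number of links in 𝒜_φ, and that A > 0 matches are open at the start of a round. For each link ℓ of 𝒜_φ, let a_ℓ be the number of open matches ω such that ℓ is a link of μ(ω). One draw yields ℓ with probability at least a_ℓ/(ΛA).

If ω remains open, then some link of μ(ω) was yielded by no draw. The expected number of matches remaining open is therefore at most

$$\sum_\ell a_\ell\Big(1-\frac{a_\ell}{\Lambda A}\Big)^{\Lambda M}\le\sum_\ell a_\ell\exp\Big(-\frac{Ma_\ell}{A}\Big)\le\sum_\ell\frac{A}{2M}\le\frac A2 .$$

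The second inequality uses x·exp(−x) ≤ 1/2.

*Total time.* There are at most s·n^r matches. Run phases with M = 1, 2, 4, …, each consisting of ⌈log₂(s·n^r)⌉ + 3 rounds. The structure 𝒜_φ has Õ(n) links, so the phases up to the first sufficiently large M cost Õ(n^w).

From then on, by Markov's inequality, each phase leaves an open match with probability at most 1/8, whatever happened before. The cost bound at most doubles from one phase to the next. The expected total time is therefore Õ(n^w). ∎

## 6 Conclusion

The two graph representations of [15] have a common subgraph whose treewidth already makes repair counting tractable. For DCs and BUCQ^≠ queries, once this width and the formula size are parameters, the only remaining source of hardness is evaluation itself. For the solution-conflict hypergraph with a given width bound, the reduction to evaluation uses nothing but monotonicity.

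Three questions remain open. The dependence on link width comes from a general counting theorem, and we have not optimised it. We do not know whether Theorem 5.9 can be made deterministic. Finally, fast matrix multiplication evaluates some cyclic queries below the submodular-width bound, and it is unclear whether that gain carries over to counting repairs.

## A Solution-Conflict Hypergraphs

*Proof of Theorem 4.5.* For the first two items, let db = {R(i,a) : i, a ∈ [b]}, with the first position as primary key. Its conflict graph consists of b disjoint cliques of size b, which we call blocks. Its b^b repairs select one fact from each block.

Adding a single repair S as an edge gives treewidth b−1. Indeed, take S as a central bag and attach one bag for each block.

(1) This adapts Angluin's hidden-term argument [2]. Let b = k+1, and let q₀ hold exactly on the inconsistent sets. For a repair S, let q_S hold on the inconsistent sets and on the supersets of S. All these queries are monotonic and give tw_H = k.

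The answer is 0 for q₀ and 1 for q_S. Among the subsets of db, the two queries differ only on S. So on input q₀, a correct algorithm must evaluate the query on every repair.

(2) Given a 3-CNF with N variables, choose the least power of two b with b log₂ b ≥ N. Pad the formula to b log₂ b = O(N) variables. Each block encodes log₂ b variables, so repairs correspond to assignments.

The isolation procedure of [24] produces, in randomised polynomial time, a circuit C on the same variables. If the formula is unsatisfiable, so is C. Otherwise, C has exactly one model with probability Ω(1/N).

Push the negations of C to its inputs. Replace each literal by the disjunction of those facts in its block that make it true. Let q hold if a set is inconsistent, or if it meets every block and satisfies the resulting circuit. Then q is a monotone circuit of polynomial size. Its solution edges are the conflict edges and the repairs encoding models of C. If C has at most one model, then tw_H = b−1.

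Fix ε > 0. Run the assumed algorithm with k = b−1 and a clock of 2^{εN} N^{O(1)} steps. For an unsatisfiable formula, it always returns 0 in time. For a satisfiable formula, it returns 1 with probability Ω(1/N). Thus O(N) repetitions decide satisfiability with bounded error. As ε was arbitrary, this contradicts randomised ETH.

(3) Given a 3-CNF, let db contain V(x,0) and V(x,1) for each variable x, with the first position of V as primary key. Add O(j,x,a) whenever setting x to a satisfies clause j. Let

$$q=\exists x\,\big(V(x,0)\wedge V(x,1)\big)\ \vee\ \bigwedge_j\exists x_j y_j\,\big(O(j,x_j,y_j)\wedge V(x_j,y_j)\big).$$

Both disjuncts are acyclic BCQs, and the repairs satisfying q correspond to the models of the formula. If there is no model, then every set satisfying the second disjunct also satisfies the first. The solution edges are then exactly the conflict edges, so tw_H = 1 and the answer is 0. Running an FPT algorithm with the clock for width 1 would therefore decide 3-SAT in polynomial time. ∎

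## B Link Graphs

*Proof of Lemma 5.8.* We first remove the inequalities by colour coding, as in [23]. Fix a disjunct γ with t terms, and take a splitter for t on the constants of D and γ.

For each colouring c in the splitter, enumerate the colourings χ of the terms of γ that agree with c on constants and give different colours to the two sides of every inequality. For each pair (c, χ), give every atom its own relation. This relation consists of the assignments to the atom's variables that map it into D and respect the colours prescribed by χ.

Every answer to the join of these relations is a match of γ. Conversely, each match is an answer for some pair (c, χ), because some c is injective on the values of its terms. We have thus written the matches of φ as a union of Õ(1) joins without inequalities. Each has input size Õ(n) and submodular width at most w.

We now use the decomposition computed by the submodular-width algorithm of Abo Khamis, Ngo and Suciu [1]. Given such a join, it computes in time Õ(n^w) a relation for each bag of each of at most f(s) tree decompositions. Every answer belongs to the join of the bag relations of at least one decomposition. After each bag relation is filtered by the atoms that its bag covers, these acyclic joins contain only answers.

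Altogether we obtain λ = Õ(1) acyclic joins of total input size Õ(n^w), whose union is the set of matches. The implicit list is the concatenation of their answer sets.

For each acyclic join, a bottom-up pass over its join tree counts the extensions of every tuple into its subtree. This gives the length of the list. To draw an entry, choose a join with probability proportional to its number of answers. Then choose compatible tuples from the root downwards, with probabilities proportional to their extension counts. All counts have O(s log n) bits, so with precomputed prefix sums a draw takes expected time Õ(1). ∎
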